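\documentclass[acmsmall,nonacm]{acmart}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}

\newcommand{\sleeping}{\textsf{SLEEPING}}
\newcommand{\local}{\textsf{LOCAL}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Elementary Distributed Coloring in the SLEEPING Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the \sleeping{} variant of the \local{} model, a node spends energy only in
the rounds in which it is awake, and can communicate only in those rounds.
Dufoulon, Fraigniaud, Rabie and Zheng showed that $(\deg+1)$-list-coloring has a
Las Vegas algorithm in this model with constant expected average round
complexity and, with high probability, $O(\log\log n)$ worst-case awake
complexity and polylogarithmic round complexity. Their proof combines three
coloring algorithms, one of which is the intricate $O(\log^* n)$-round algorithm
for nodes of high degree. We give a short, self-contained proof of the same
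theorem. It repeats a single procedure, treats all degrees alike, and needs no
probabilistic tool beyond Markov's inequality and the union bound. The resulting
algorithm uses neither identifiers nor any knowledge of the number~$n$ of nodes
or of the maximum degree.
\end{abstract}

\maketitle

\section{Introduction}

The \sleeping{} model of Chatterjee, Gmyr and Pandurangan~\cite{CGP20} measures
the energy that a distributed algorithm consumes. We work with its \local{}
version. The network is an $n$-node graph $G=(V,E)$ whose nodes start together,
have private random bits, and proceed in synchronous rounds. In a given round, a
node is either \emph{awake} or \emph{sleeping}. An awake node computes and
exchanges messages of arbitrary size with its awake neighbors. It may then go to
sleep for a number of rounds of its choice. A sleeping node does nothing, and
messages addressed to it are discarded. All nodes are awake in the first round.

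Let $R_v$ be the round in which node $v$ terminates, and let $A_v\leq R_v$ be the
number of rounds in which $v$ is awake. The \emph{round complexity} is
$\max_v R_v$, and the \emph{worst-case awake complexity} is $\max_v A_v$. The
\emph{average} round and awake complexities are $\frac1n\sum_v R_v$ and
$\frac1n\sum_v A_v$. A bound holds \emph{with high probability} if, for every
constant $c>0$, it holds with probability at least $1-n^{-c}$, where the hidden
constant may depend on~$c$. Logarithms are in base~2, and $[m]=\{1,\dots,m\}$.

\subsection{Our Results}

In $(\deg+1)$-list-coloring, each node $v$ receives a finite list $L_v$ of at
least $\deg(v)+1$ colors. It has to output a color from this list, and adjacent
nodes have to output different colors. Special cases include
$(\deg+1)$-coloring and $(\Delta+1)$-coloring, where $\Delta$ is the maximum
degree. We give a new proof of the main theorem of Dufoulon, Fraigniaud, Rabie
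and Zheng~\cite{DFRZ24}, in the following form.

\begin{theorem}\label{thm:main}
In the \sleeping{} \local{} model, $(\deg+1)$-list-coloring can be solved by a
randomized Las Vegas algorithm such that
\begin{itemize}
  \item every node $v$ has $\E[R_v]=O(1)$, so the expected average round and
        awake complexities are $O(1)$;
  \item with high probability, the worst-case awake complexity is
        $O(\log\log n)$;
  \item with high probability, the round complexity is $O(\log^8 n)$.
\end{itemize}
The algorithm uses neither identifiers nor any knowledge of $n$ or $\Delta$.
\end{theorem}

The only earlier proof that we know of is the one in~\cite{DFRZ24}. It first runs
$O(\log\log n)$ rounds of random color trials, to control the average. It then
invokes Theorem~1 of Halld\'orsson, Kuhn, Nolin and Tonoyan~\cite{HKNT22}, to
bring the degrees down to $O(\log^7 n)$. It finishes with the algorithm of
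Barenboim and Maimon~\cite{BM21}, which in turn calls that of
Linial~\cite{Linial92}. Most of the difficulty is in the second step, which
rests on an almost-clique decomposition and on separate analyses of sparse and
dense nodes.

We replace all three steps by one procedure with a parameter~$k$. It takes
$O(k^4)$ rounds, keeps each node awake for $O(\log k)$ of them, and leaves any
given node uncolored with probability at most $5\cdot 2^{-k}$, whatever the
graph. Running it for $k=2,4,16,256,\dots$ gives all three bounds. No external
coloring result is used.

\subsection{Related Work}

In the \local{} model, the study of coloring goes back to
Linial~\cite{Linial92}, and randomized algorithms with
$\operatorname{poly}(\log\log n)$ rounds are known for $(\Delta+1)$-coloring and
$(\deg+1)$-list-coloring~\cite{CLP18,HKNT22}. In the \sleeping{} model,
$(\Delta+1)$-coloring can be solved deterministically with awake complexity
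$O(\log\Delta+\log^* n)$~\cite{BM21} or
$O(\sqrt{\log n}\cdot\log^* n)$~\cite{BFOR24}. A maximal independent set can be
computed by a randomized algorithm with awake complexity
$O(\log\log n)$~\cite{DMP23,GP23}.

Our procedure is built from known ideas, for which we include the proofs that we
need. The binary tree that schedules wake-ups is due to Barenboim and
Maimon~\cite{BM21}. Dufoulon, Moses and Pandurangan~\cite{DMP23} applied it, for
maximal independent set, to polylogarithmically many random batches, each
indexed by a geometric and a uniform coordinate. In a random order, the later
neighbors of a node guarantee it spare colors. This observation underlies the
asymmetric palette sparsification of Assadi and Yazdanyar~\cite{AY25} (see
also~\cite{McGregor26}). Our truncated geometric levels, and the way they bound
the number of spare colors, appear in the sequential variant presented by
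El-Hayek, Henzinger and Zheng~\cite[Section~3]{EHZ26}. Trying many colors in one
round is the multi-trial technique of Schneider and Wattenhofer~\cite{SW10}.
Keeping the least contested of several candidates is the principle of Kuhn's
defective coloring~\cite{Kuhn09}, and coloring the classes of such a partition
one after the other is standard~\cite{Barenboim16,FHK16}. So is the use of
growing guesses to dispense with global knowledge~\cite{KSV13}.

What we add is the way these ideas are combined. A node chooses the second
coordinate of its batch as the least contested of $k$ random candidates. Except
with probability exponentially small in~$k$, it then has far fewer competitors
than spare colors, and no competitor at all if its degree is small. This is why
one round per batch suffices for nodes of every degree.

\section{Distributed Coloring}

We now prove Theorem~\ref{thm:main}. The algorithm runs in phases
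$j=0,1,2,\dots$, and phase~$j$ has parameter $k_j=2^{2^j}$. The
\emph{participants} of a phase are the nodes that are uncolored when it begins.

Consider a phase with parameter $k$, and set $q=64k^3$. A \emph{slot} is a pair
$(\ell,s)\in[k]\times[q]$, made of a \emph{level} $\ell$ and an
\emph{offset}~$s$. The number of slots, $64k^4$, is a power of two. Let $B_k$ be
the complete binary tree whose leaves, from left to right, are the slots in
lexicographic order. The phase, given as Algorithm~\ref{alg:phase}, has three
parts.
\begin{itemize}
  \item In the \emph{opening round}, every participant chooses a slot.
  \item The \emph{sweep} has one round for each vertex of $B_k$, taken in
        in-order (left subtree, root, right subtree). A participant tries to get
        a color in the round of its slot. It performs an \emph{update} in the
        rounds of the proper ancestors of its slot, and sleeps in the other
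        rounds.
  \item In the \emph{closing round}, every participant performs an update, and
        those that have a color terminate.
\end{itemize}
In an update, a colored node sends its color to its neighbors, and an uncolored
node $v$ deletes from $L_v$ the colors that it receives. We write
$\textsc{Sample}_k(X)$ for the set of values obtained in $k$ independent uniform
draws from~$X$.

\begin{algorithm}[tb]
\DontPrintSemicolon
\caption{One phase with parameter $k$, as executed by a participant $v$. Here
$q=64k^3$, and ties are broken by any fixed rule.}\label{alg:phase}
\tcp{Opening round}
toss a fair coin until it shows heads or has been tossed $k$ times\;
$\ell_v\gets$ the number of tosses; \quad $S_v\gets\textsc{Sample}_k([q])$\;
exchange $(\ell_v,S_v)$ with the participating neighbors\;
$s_v\gets$ an element of $S_v$ that lies in $S_u$ for the fewest neighbors $u$
with $\ell_u=\ell_v$\;
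\tcp{Sweep, one round per vertex}
\ForEach{\textup{vertex $z$ of $B_k$, in in-order}}{
  \uIf{\textup{$z$ is the leaf $(\ell_v,s_v)$}}{
    $C_v\gets\textsc{Sample}_k(L_v)$\;
    exchange $C_v$ with the awake neighbors\;
    \lIf{\textup{some color of $C_v$ is in no received set}}{adopt one such color}
  }
  \uElseIf{\textup{$z$ is a proper ancestor of $(\ell_v,s_v)$}}{
    perform an update\;
  }
  \Else{
    sleep\;
  }
}
\tcp{Closing round}
perform an update, and terminate if $v$ has adopted a color\;
\end{algorithm}

The tree $B_k$ has $128k^4-1$ vertices and depth $4\log k+6$. Hence a phase lasts
exactly $128k^4+1$ rounds, and each participant is awake in $4\log k+9$ of them.
As these lengths are fixed, the nodes stay synchronized. After the opening
round, a participant knows all the rounds of the phase in which it must be
awake, so it always knows how long to sleep.

We first check that the algorithm never errs, and that it never samples from an
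empty list.

\begin{lemma}\label{lem:safe}
In every execution, the following hold.
\begin{enumerate}
  \item[(i)] At all times, the list of an uncolored node $v$ has more colors than
        $v$ has uncolored neighbors.
  \item[(ii)] Adjacent nodes never adopt the same color.
\end{enumerate}
\end{lemma}

\begin{proof}
The list $L_v$ starts with at least $\deg(v)+1$ colors, and loses at most one for
each colored neighbor. This gives~(i).

For (ii), suppose that $u$ adopts a color $\gamma$, and that its neighbor $v$
adopts a color in the same round or later. If it is the same round, then $v$
avoids the set $C_u$, which contains~$\gamma$. If it is a later round of the same
phase, then the lowest common ancestor of the two slots is visited strictly
between them. Both nodes perform an update in that round, so $v$
deletes~$\gamma$. If it is a later phase, then $v$ receives and deletes $\gamma$
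in the closing round of the phase in which $u$ adopted it.
\end{proof}

The choice of an offset and the choice of a color are analyzed by the same
observation.

\begin{lemma}\label{lem:load}
Fix a nonempty finite set $X$, and $r\geq0$ sets $Y_1,\dots,Y_r$ with at most $k$
elements each. Call $|\{i: x\in Y_i\}|$ the \emph{load} of $x\in X$. With
probability at least $1-2^{-k}$, some element of
$\textup{\textsc{Sample}}_k(X)$ has load at most $2kr/|X|$.
\end{lemma}

\begin{proof}
The loads sum to at most $kr$, so at most half of the elements of $X$ have load
greater than $2kr/|X|$. All $k$ draws fall among these elements with probability
at most $2^{-k}$.
\end{proof}

We can now bound the probability that a phase fails at a given node.

\begin{lemma}\label{lem:phase}
Whatever the execution before a phase with parameter $k$, each participant $v$
remains uncolored at the end of the phase with probability at most
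$5\cdot2^{-k}$.
\end{lemma}

\begin{proof}
Among the participating neighbors of $v$, let $a$ be the number with the same
level as~$v$, let $b$ be the number with a higher level, and let $d$ be the
number with the same slot as~$v$.

\smallskip\noindent\emph{Levels.} We show that, except with probability
$3\cdot 2^{-k}$,
\begin{equation}\label{eq:level}
  a\leq 8k\,(b+1).
\end{equation}
Every participant $u$ has $\Pr[\ell_u\geq i]=2^{1-i}$ for $i\in[k]$. In
particular, $\Pr[\ell_v=k]=2\cdot2^{-k}$. Now condition on $\ell_v=i$ for some
$i<k$, and on the set of participating neighbors of level at least~$i$. This set
has size $m=a+b$, and each of its members has level greater than $i$
independently with probability~$1/2$. If $m\leq 8k$, then \eqref{eq:level} is
immediate. If $m>8k$, then Markov's inequality and $3/4<2^{-3/8}$ give
\[
  \Pr[b\leq m/4]\;\leq\; 2^{m/4}\,\E[2^{-b}]\;=\;2^{m/4}(3/4)^m
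  \;\leq\; 2^{-m/8}\;\leq\; 2^{-k},
\]
and $b>m/4$ implies $a<4b$, hence \eqref{eq:level}.

\smallskip\noindent\emph{Offsets.} Condition on all the levels and on the sets
$S_u$ for $u\neq v$. Apply Lemma~\ref{lem:load} to $X=[q]$ and to the sets $S_u$
of the $a$ neighbors of level $\ell_v$. Except with probability $2^{-k}$, the
offset $s_v$ has load at most $2ka/q$. A neighbor $u$ with the same slot as $v$
has $s_v=s_u\in S_u$, so it is counted in this load, no matter how $s_u$ depends
on~$S_v$. Thus, except with probability $2^{-k}$,
\begin{equation}\label{eq:offset}
  d\leq 2ka/q .
\end{equation}

\smallskip\noindent\emph{Colors.} Condition on the execution before the round of
$v$'s slot, and on the sets $C_u$ of the $d$ neighbors that are awake in that
round. The $b$ neighbors of higher level have later slots, so they are still
uncolored, and $|L_v|\geq b+1$ by Lemma~\ref{lem:safe}(i). Apply
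Lemma~\ref{lem:load} to $X=L_v$ and to these $d$ sets. Except with probability
$2^{-k}$, the least load $\lambda$ of a color in $C_v$ satisfies
\begin{equation}\label{eq:color}
  \lambda\leq 2kd/(b+1).
\end{equation}

\smallskip
By the union bound, \eqref{eq:level}, \eqref{eq:offset} and \eqref{eq:color} all
hold with probability at least $1-5\cdot2^{-k}$. In that case,
\[
  \lambda\;\leq\;\frac{2k}{b+1}\cdot\frac{2k}{q}\cdot 8k\,(b+1)
  \;=\;\frac{32k^3}{q}\;=\;\frac12 .
\]
Since $\lambda$ is an integer, it is zero, and $v$ adopts a color.
\end{proof}

To obtain the theorem, we add up the costs of the phases. Since $k_{j+1}=k_j^2$,
phases $0,\dots,j$ together last $O(k_j^4)$ rounds, and a node is awake in at
most $\sum_{i=0}^{j}(4\cdot2^i+9)=O(\log k_j)$ of them. Fix $c>0$, let
$t=(c+1)\log n+3$, and let $j$ be the first index with $k_j\geq t$. Then
$k_j\leq t^2=O(\log^2 n)$. By Lemma~\ref{lem:phase} and the union bound, the
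probability that some node is still running after phase $j$ is at most
$5n\cdot 2^{-t}\leq n^{-c}$. So, with high probability, the worst-case awake
complexity is $O(\log\log n)$ and the round complexity is $O(\log^8 n)$.

Next, fix a node $v$. By Lemma~\ref{lem:phase}, it takes part in phase $j+1$ with
probability at most $5\cdot2^{-k_j}$, and that phase lasts $128k_j^8+1$ rounds.
Therefore
\[
  \E[A_v]\;\leq\;\E[R_v]\;\leq\;(128k_0^4+1)
  +\sum_{j\geq0}5\cdot2^{-k_j}\,(128k_j^8+1)\;=\;O(1),
\]
because $\sum_{k\geq1}k^8\,2^{-k}$ converges. The bounds on the averages follow by
linearity of expectation. In particular, every node terminates with
probability~1. It does so with a color from its input list, and the coloring is
always proper by Lemma~\ref{lem:safe}(ii). The algorithm is thus Las Vegas.
Finally, its code never refers to identifiers, to $n$, or to~$\Delta$.
\qed

\section{Conclusion}

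The bounds of~\cite{DFRZ24} for $(\deg+1)$-list-coloring do not require the
machinery of sublogarithmic \local{} coloring. Random levels, a wake-up tree,
and two applications of one averaging argument are enough. We have not tried to
optimize the exponent of the round complexity, or the constants, which are
large.

Our proof does not settle the question, raised in~\cite{DFRZ24}, of whether
$(\Delta+1)$-coloring is possible with $o(\log\log n)$ worst-case awake
complexity. It does show where our algorithm spends its energy: in each phase,
all but two of a node's awake rounds serve only to pass on colors that have
already been chosen. Can these colors be delivered with fewer wake-ups?

\end{document}
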